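\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\OWA}{\mathrm{OWA}}

\begin{document}

\title{Inapproximability of the bottleneck path problem\\ with uncertain costs, without the PCP theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the bottleneck path problem in which the costs are given by a list of scenarios and the average over the scenarios is minimized. Kasperski and Zieli\'nski showed that it is strongly NP-hard and has no $(7/6-\epsilon)$-approximation algorithm unless P=NP. Their proof depends on the PCP theorem and on H{\aa}stad's refinement of it. A short, self-contained proof is given here, by a reduction from ordinary \textsc{Sat}. It consists of one lemma, based on Lagrange interpolation and the Cauchy--Schwarz inequality, which is applied twice. The ratio obtained is $5/4$, and a standard product raises it to any constant.
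\end{abstract}

\section{Introduction}

A \emph{bottleneck problem} asks for a feasible subset of a finite ground set whose most expensive element is as cheap as possible. In \textsc{Bottleneck Path} the elements are the arcs of a directed graph and the feasible subsets are its $s$-$t$ paths. Uncertain costs can be described by listing $K$ cost vectors, or \emph{scenarios}. A path then has $K$ bottleneck values, which can be merged into one number by the \emph{Ordered Weighted Averaging} (OWA) operator of Yager~\cite{YA88}.

Kasperski and Zieli\'nski~\cite{KZ13} classified the resulting problems according to the OWA weights. Their central result~\cite[Theorem~4]{KZ13} says that, for unbounded $K$, even the plain average is strongly NP-hard to minimize and NP-hard to approximate within $7/6-\epsilon$. Their other hardness results are variations of its proof, and it is the only theorem of that paper which rests on deep tools. We take it as the main theorem and prove it again.

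The reduction in~\cite{KZ13} is brief because it only carries over an existing gap, the one found for \textsc{Min 3-Sat} by Avidor and Zwick~\cite{AZ02}. That gap comes from H{\aa}stad's work~\cite{H01}, and so from the PCP theorem~\cite{ALMSS98,AS98}, parallel repetition and Fourier analysis of the long code. Other routes are available, since the problem contains \textsc{Minimum Label Path}~\cite{HMS07} and the minimum satisfying assignment problem for monotone formulas~\cite{ABMP01,DS04}. These are known to be hard beyond every constant ratio, so the ratios proved below are not new. The lightest route we know takes some constant gap from the basic PCP theorem and enlarges it by a product. It still needs a full proof of the PCP theorem, such as Dinur's~\cite{D07} or the recent algebraic one of Amireddy et al.~\cite{ABSSW26}.

In this paper the gap is created directly. The only complexity result used is the NP-hardness of \textsc{Sat}~\cite{C71}. We start from a network in which, for an unsatisfiable formula, every path gives two different values to some variable. We then force this single conflict to spread to a quarter of many small groups of variables, and we charge the path for each such group. Polynomials are needed only to exhibit a cheap path for a satisfiable formula. The lower bound never shows that anything is close to a polynomial. There is therefore no low-degree test, linearity test, arithmetization of the formula or expander graph.

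The ingredients are borrowed. They are the low-degree extension~\cite{BFLS91}, recovery of a value of a polynomial along a line~\cite{BF90}, and pairwise independent sampling~\cite{CG89}. Encoding twice to reduce the size of an alphabet imitates proof composition~\cite{AS98}. The initial network is essentially the one for paths with forbidden pairs~\cite{GMO76}, and charging for each value used follows~\cite{DS04}. Gaps have been obtained without the PCP theorem in related settings: for parameterized monotone satisfiability~\cite{M13}, list assignments to constraint systems~\cite{BK22} and coding problems~\cite{BGR25}. Local decoding also appears in a recent reduction to \textsc{Directed Steiner Tree}~\cite{APV26}, which has subexponential size and starts from the PCP theorem. The contribution here is Lemma~\ref{lem1} and the resulting PCP-free proof, which to our knowledge are new.

\section{Problem formulation}

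Write $[K]=\{1,\dots,K\}$. Logarithms are binary unless a base is shown. An instance consists of a directed graph with nodes $s$ and $t$ and of distinct scenarios $\pmb{c}_1,\dots,\pmb{c}_K$, where $\pmb{c}_j$ gives the arc $e_i$ a cost $c_{ij}\geq 0$. For an $s$-$t$ path $X$ put $F(X,\pmb{c}_j)=\max_{e_i\in X}c_{ij}$. Given nonnegative weights $w_1,\dots,w_K$ of sum~1, the value $\OWA(X)$ is obtained by multiplying the $j$th largest of these $K$ numbers by $w_j$ and adding the products. \textsc{Min-Owa Bottleneck Path} asks for a path of least value. In \textsc{Min-Median Bottleneck Path} we have $w_{\lfloor K/2\rfloor+1}=1$. In \textsc{Min-Average Bottleneck Path} all weights are equal, so that
$$\OWA(X)=\frac{1}{K}\sum_{j\in[K]}F(X,\pmb{c}_j).$$

The reduction passes through the following objects. Let $\Fp$ be the field of residues modulo a prime~$p$. A \emph{labeled network} $G$ consists of a set of variables, partitioned into \emph{blocks}, and an acyclic graph with at least one $s$-t path. Each arc carries one label ``$x=b$'', where $x$ is a variable and $b\in\Fp$. A path \emph{spoils} a block if it contains labels $x=b$ and $x=b'$ with $b\neq b'$, for some variable $x$ of the block. Define
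$$\delta(G)=\text{the least fraction of the blocks spoiled by an $s$-$t$ path of $G$}.$$
Thus $\delta(G)=0$ exactly when all labels on some $s$-$t$ path agree with a single assignment. We allow parallel arcs; in the final instance they can be removed by subdivision.

\section{Hard cases}

The following lemma makes the blocks much smaller and loses at most half of~$\delta$.

\begin{lem}\label{lem1}
Let $h$ and $m$ be positive integers with $hm<p$, and let $G$ be a labeled network with blocks of size at most $h^m$. In time polynomial in $p^m$ and the size of $G$, one can construct a labeled network $G'$ with blocks of size $hm$ such that
\begin{enumerate}
\item[(a)] if $\delta(G)=0$, then $\delta(G')=0$;
\item[(b)] $\delta(G')\geq\delta(G)/2$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $d=hm$. By Lagrange interpolation there are $\lambda_1,\dots,\lambda_d\in\Fp$ such that
\begin{equation}\label{lag}
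g(0)=\sum_{j\in[d]}\lambda_j\,g(j)\quad\text{for every polynomial $g$ over $\Fp$ of degree less than $d$.}
\end{equation}

Each block $B$ of $G$ is treated separately, with its own new variables. Index the variables of $B$ as $x_z$, using distinct points $z\in[h]^m\subseteq\Fp^m$. Replace $B$ by the $p^{2m}$ disjoint blocks
$$B_{u,v}=\{y_{u,v,1},\dots,y_{u,v,d}\},\qquad u,v\in\Fp^m.$$
For $q\in\Fp^m$ and $a\in\Fp$, let the \emph{chain} $C(q,a)$ be a directed path whose labels are $y_{u,v,j}=a$ for all $(u,v,j)$ with $u+jv=q$. It should be read as the claim ``the value at the point $q$ is $a$''.

Replace every arc labeled $x_z=b$ by graphs $T(z,b,v)$, one for each $v\in\Fp^m$, joined in series. The graph $T(z,b,v)$ keeps a running sum. It has nodes $(j,r)$ for $0\leq j\leq d$ and $r\in\Fp$, with source $(0,0)$ and sink $(d,b)$. For all $j\in[d]$ and $r,a\in\Fp$, a fresh copy of $C(z+jv,a)$ leads from $(j-1,r)$ to $(j,r+\lambda_ja)$. Hence crossing $T(z,b,v)$ amounts to choosing
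\begin{equation}\label{cross}
a_1,\dots,a_d\in\Fp\quad\text{with}\quad\sum_{j\in[d]}\lambda_ja_j=b
\end{equation}
and traversing the chains $C(z+jv,a_j)$, $j\in[d]$. Such a choice exists, for instance $a_1=\dots=a_d=b$. This defines $G'$. Each arc of $G$ has become $d^2p^{2m+2}$ arcs, which gives the time bound.

(a) Take an $s$-$t$ path of $G$ whose labels agree with one assignment. For each block, interpolate on the grid $[h]^m$ to get a polynomial $f$ in $m$ variables, of degree less than $h$ in each, such that $f(z)$ is the value of $x_z$. Its total degree is less than $d$. Follow the same path in $G'$, choosing $a_j=f(z+jv)$ in $T(z,b,v)$. Condition~(\ref{cross}) holds by~(\ref{lag}) with $g(\tau)=f(z+\tau v)$. All labels met agree with the assignment $y_{u,v,j}=f(u+jv)$, so no block is spoiled.

(b) Let $X'$ be any $s$-$t$ path of $G'$ and let $X$ be the path of $G$ which it follows. It suffices to show that if $X$ spoils $B$, then $X'$ spoils at least half of the blocks $B_{u,v}$. Suppose that $X$ contains $x_z=b$ and $x_z=b'$, where $x_z\in B$ and $b\neq b'$. Let $W$ be the set of points $q$ such that $X'$ traverses chains $C(q,a)$ of $B$ with two different values of $a$, and put $\rho=|W|/p^m$.

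For every $v$, the path $X'$ crosses both $T(z,b,v)$ and $T(z,b',v)$. The two tuples chosen in~(\ref{cross}) have different weighted sums, so they differ at some index $j$, and then $z+jv\in W$. For a fixed $j$ this last event holds for exactly a fraction $\rho$ of all $v$. Therefore $\mu:=d\rho\geq 1$.

Now choose $u$ and $v$ uniformly and independently, and let $Z$ count the indices $j\in[d]$ with $u+jv\in W$. If $Z>0$, then $X'$ gives two values to some $y_{u,v,j}$ and spoils $B_{u,v}$. Since $d<p$, the points $u+jv$ are uniform and pairwise independent. Thus $\mathbf{E}Z=\mu$ and $\mathbf{E}Z^2=d\rho+d(d-1)\rho^2\leq\mu+\mu^2$. By the Cauchy--Schwarz inequality,
$$\Pr[Z>0]\geq\frac{(\mathbf{E}Z)^2}{\mathbf{E}Z^2}\geq\frac{\mu}{1+\mu}\geq\frac12,$$
as required.
\end{proof}

After two applications of the lemma the blocks are so small that each assignment to a block can have a scenario of its own. This gives the next theorem, which contains \cite[Theorem~4]{KZ13} because $5/4>7/6$.

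\begin{thm}\label{thm1}
When $K$ is part of the input, \textsc{Min-Average Bottleneck Path} is strongly NP-hard. Unless P=NP, it has no polynomial time $(5/4-\epsilon)$-approximation algorithm for any $\epsilon>0$. Both claims hold for acyclic graphs and costs in $\{0,1\}$.
\end{thm}
\begin{proof}
Consider an instance of \textsc{Sat} with $N\geq16$ variables. Put $h=\lceil\log N\rceil$ and pick a prime $p$ with $h^2<p<2h^2$, which exists by Bertrand's postulate. For each clause form a bundle of parallel arcs, one per literal, labeled $x=1$ for the literal $x$ and $x=0$ for $\overline{x}$. Join the bundles in series and put all the variables into one block. This network $G_0$ has $\delta(G_0)=0$ if the formula is satisfiable, and $\delta(G_0)=1$ otherwise.

Apply Lemma~\ref{lem1} with the parameters $h$ and $m=\lceil\log_hN\rceil\leq h$. This takes polynomial time, because $p^m\leq h^{3m}\leq(hN)^3$, and gives blocks of size $hm\leq h^2$. Apply it again with the parameters $2$ and $\ell=\lceil2\log h\rceil$, which satisfy $h^2\leq2^\ell$ and $2\ell<p$. This also takes polynomial time, because
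\begin{equation}\label{small}
p^{2\ell}=2^{O((\log\log N)^2)}=O(N).
\end{equation}
We obtain a network $G_2$ with, say, $M$ blocks of size $2\ell$. It has $\delta(G_2)=0$ if the formula is satisfiable, and $\delta(G_2)\geq1/4$ otherwise.

Create a scenario $(B,\alpha)$ for each block $B$ of $G_2$ and each assignment $\alpha\colon B\to\Fp$. Their number $K=Mp^{2\ell}$ is polynomial by~(\ref{small}). An arc of \emph{color} $(B,\alpha)$ has cost~1 under this scenario and cost~0 under all others. Replace each arc labeled $x=b$, where $x\in B$, by parallel arcs of all the colors $(B,\alpha)$ with $\alpha(x)=b$. Then, for each block $B$, append in series a bundle of parallel arcs of all the colors $(B,\alpha)$. The scenarios are distinct, and $K\cdot\OWA(X)$ is the number of colors on the path~$X$.

If the formula is satisfiable, follow a path of $G_2$ that agrees with one assignment, always taking $\alpha$ to be the restriction of this assignment to $B$. This uses exactly $M$ colors. On the other hand, every path uses at least one color for each block, and at least two for each block spoiled by the underlying path of $G_2$. If the formula is unsatisfiable, every path therefore uses at least $5M/4$ colors. So an approximation algorithm with a ratio below $5/4$ decides \textsc{Sat}. The costs are 0 or 1 and the weights are $1/K$, so the NP-hardness is strong.
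\end{proof}

The proof of the main theorem is now complete, and the rest of this section records consequences. The first uses the standard self-improvement of labeling problems (see~\cite{ABMP01,HMS07}).

\begin{cor}\label{cor1}
Unless P=NP, \textsc{Min-Average Bottleneck Path} has no polynomial time approximation algorithm with a constant ratio.
\end{cor}
\begin{proof}
For a graph $H$ with colored arcs, let $\nu(H)$ be the least number of colors on an $s$-$t$ path. Form $H\otimes H'$ by replacing each arc of $H$, of color $j$, with a copy of $H'$ in which every color $j'$ is renamed $(j,j')$. A path meets at least $\nu(H)$ first coordinates, each with at least $\nu(H')$ second coordinates. Following an optimal path of $H$, and the same optimal path in every copy of $H'$, attains both bounds. Hence $\nu(H\otimes H')=\nu(H)\nu(H')$. For each fixed $r$, the $r$th power of the graph from Theorem~\ref{thm1} has polynomial size and gap $(5/4)^r$.
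\end{proof}

The weight and padding arguments of~\cite{KZ13} apply to our instances and give back Theorems~5 and~6 of that paper.

\begin{cor}\label{cor2}
When $K$ is part of the input, \textsc{Min-Owa Bottleneck Path} with nondecreasing weights and \textsc{Min-Median Bottleneck Path} are strongly NP-hard, and admit no finite approximation ratio unless P=NP.
\end{cor}
\begin{proof}
Take the instance from Theorem~\ref{thm1}, in which $K\geq2M$. For the first problem put $w_j=0$ for $j\leq M$ and $w_j=1/(K-M)$ for $j>M$. For the second, append $K-2M$ arcs in series, each of a new color. There are then $2(K-M)$ scenarios, and the median is zero exactly for paths with at most $K-M$ colors. In both cases the optimum is zero if and only if the formula is satisfiable.
\end{proof}

The hard graphs can be made series-parallel. Lemma~\ref{lem1} relies only on the description~(\ref{cross}) of the ways to cross $T(z,b,v)$, and this can also be realized by halving. Take $p$ parallel branches, one for each value $r$ of the first half of the sum. In each branch, join in series the recursively built graphs for the two half-sums, with targets $r$ and $b-r$. A sum with one term is a single chain, as $\lambda_j=\prod_{i\in[d]\setminus\{j\}}i/(i-j)\neq0$. This takes at most $(2p)^{\lceil\log d\rceil}=O(N)$ chains, and all the other steps use only series and parallel compositions.

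The results then pass to two more network problems. Interchanging series and parallel compositions turns $s$-$t$ paths into minimal $s$-$t$ cuts, which covers \textsc{Bottleneck Cut}. For \textsc{Bottleneck Assignment}, turn each arc $(u,v)$ into an edge $u^+v^-$ with the same costs, and add an edge $u^+u^-$ of cost zero for each node $u\neq s,t$. Since the graph is acyclic, the perfect matchings correspond to its $s$-$t$ paths.

\section{Summary}

We have derived the hardness theorem of Kasperski and Zieli\'nski for the average criterion from the NP-hardness of \textsc{Sat} alone, with $5/4$ in place of $7/6$. The whole gap is produced by Lemma~\ref{lem1}. The argument also covers cuts and assignments. It does not recover the remark in~\cite{KZ13} that the same bound holds for \textsc{Bottleneck Spanning Tree}, which depends on the special shape of the graph used there. We leave open whether that case has an equally elementary proof.

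\end{document}
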